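# Quantitative information flow with a view: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boreale, Pampaloni and Paolini bounded the probability that a Bayesian eavesdropper misjudges a property, or *view*, of a secret after $n$ independent runs of a finite system. For views that are partitions, they also determined its limit. We derive these results, at full strength, from one chain of three elementary inequalities, summed over the observations. The argument needs no preliminary theorem about guessing the secret, no auxiliary system and no method of types. It also gives the exact limit for probabilistic views. When the view is the secret itself, it reduces to the familiar pairwise bound of hypothesis testing.

**Keywords:** quantitative information flow, views, error probability, Chernoff information.

## 1 Introduction

An eavesdropper who watches many runs of a system may want only one property of the secret, such as a bit of a key or the group a user belongs to. Boreale, Pampaloni and Paolini [6] model the system as a finite noisy channel. The property is a possibly randomized function $W$ of the secret, called a view. The view and the observations are conditionally independent given the secret.

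Their main result describes the optimal error probability $P_e^W(n)$ of guessing $W$ from $n$ observations. It consists of an upper bound for every view [6, Theorem 2] and a two-sided bound, with the exact limit, for partitions [6, Theorem 3]. Their bound for guessing the secret [6, Theorem 1] is the instance of the former in which the view is the secret.

The original proof has three stages.

1. The bound for the secret is obtained from acceptance regions and a binary testing estimate.
2. It is transferred to views by building an auxiliary system and splitting the error event.
3. The lower bound for partitions is outlined using the method of types, a rule for resolving ties, and monotonicity in $n$.

The first stage has a well-known short proof, in which a sum minus its largest term is bounded by a sum of pairwise minima (see e.g. [3, Lemma E.1]). We use that idea, and claim no shortcut when the view is the secret.

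Our contribution is to remove the other two stages. At each fixed sequence of observations, we bound the optimal success probability from both sides by the likelihoods of the distinct rows of the channel. Summing gives the upper and lower bounds together, for every view and every $n$. The whole result then takes about as much work as the short proof of its first stage. There is no need to locate the optimal attacker's decision regions, which is the delicate point of the original argument.

Sections 2 and 3 fix the notation and the model. Section 4 contains the proof and recovers the three theorems of [6]. Section 5 examines an example with a tie, and Section 6 discusses related work. The Appendix checks that the limit defining the rate of convergence for the secret exists, a point left implicit in [6].

## 2 Notations and preliminary notions

All alphabets are finite and nonempty, and logarithms have base 2. We use the conventions $\log 0=-\infty$, $2^{-\infty}=0$ and $\min\emptyset=+\infty$. For a distribution $p$ on $\mathcal O$ and a sequence $x=(o_1,\dots,o_n)$, we write $p(x)=\prod_t p(o_t)$.

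Let $p,p'$ be distributions on $\mathcal O$, and let $\sigma$ be the intersection of their supports. Their *Chernoff information* is

$$
C(p,p')=-\log\min_{0\le\lambda\le1}\ \sum_{o\in\sigma}p(o)^\lambda p'(o)^{1-\lambda}. \tag{1}
$$

It is positive, possibly infinite, when $p\ne p'$. Indeed, at $\lambda=\frac12$ the sum equals $1-\frac12\sum_{o\in\mathcal O}\big(\sqrt{p(o)}-\sqrt{p'(o)}\big)^2<1$.

Following [6], the *rate* of a nonnegative, non-increasing sequence $f$ with limit $\gamma$ is

$$
\rho(f)=-\lim_{n\to\infty}\tfrac1n\log\big(f(n)-\gamma\big).
$$

One says that $f$ *reaches $\delta$ at rate $\epsilon$* if it is eventually bounded above by such a sequence with limit at most $\delta$ and rate at least $\epsilon$.

## 3 Formal set up

### 3.1 Basic definitions

An *information hiding system* consists of a set of states $\mathcal S$, a set of observables $\mathcal O$, a prior $p_S$ on $\mathcal S$ and a stochastic matrix $p(o|s)$. A *view* consists of a set $\mathcal W$ and a stochastic matrix $q(w|s)$. The secret $S$, the view $W$ and the observations $O^n$ have joint distribution

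$$
\Pr\big(S=s,\ W=w,\ O^n=(o_1,\dots,o_n)\big)=p_S(s)\,q(w|s)\prod_{t=1}^n p(o_t|s). \tag{2}
$$

The view is a *partition* if $W$ is a function of $S$.

Group the states into classes $C_1,\dots,C_K$ by equality of their rows $p(\cdot|s)$, and let $p_i$ be the row shared by the states of $C_i$. As in [6], each class is assumed to have positive probability. For nonempty $I\subseteq\{1,\dots,K\}$, put

$$
\rho_I=\min_{i,j\in I,\ i\ne j}C(p_i,p_j)>0 .
$$

### 3.2 Attacker targets $W$

Let $P_e^W(n)$ be the minimum of $\Pr(g(O^n)\ne W)$ over all $g:\mathcal O^n\to\mathcal W$. It is non-increasing in $n$, since an observation can be ignored. When $W=S$ we write $P_e(n)$. Define

$$
m_i(w)=\Pr(S\in C_i,\ W=w),\qquad \mu_i=\max_w m_i(w).
$$

Summing (2) over $s$ gives $\Pr(W=w,O^n=x)=\sum_i m_i(w)p_i(x)$. The best guess is chosen separately for each $x$, so

$$
1-P_e^W(n)=\sum_{x\in\mathcal O^n}v(x),\qquad\text{where}\quad v(x)=\max_w\sum_{i=1}^K m_i(w)\,p_i(x). \tag{3}
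$$

## 4 Asymptotic error probability

An attacker who was told the class of $S$ would succeed with probability $\sum_i\mu_i$. The theorem below says that the observations never do better, and that they approach this value exponentially fast. As in [6], a smaller set $I$ trades a higher error threshold for a possibly better rate. The natural weights are $\alpha_i=\mu_i$. We allow smaller ones in order to recover the constants of [6].

**Theorem 1.** *Let $W$ be any view and let $I\subseteq\{1,\dots,K\}$ be nonempty. Let $0\le\alpha_i\le\mu_i$ for $i\in I$, and put $\alpha=\max_{i\in I}\alpha_i$. Then, for all $n\ge1$,*

$$
1-\sum_{i=1}^K\mu_i\ \le\ P_e^W(n)\ \le\ 1-\sum_{i\in I}\alpha_i+\binom{|I|}{2}\,\alpha\,2^{-n\rho_I}. \tag{4}
$$

*In particular, $P_e^W(n)$ converges exponentially fast to $1-\sum_{i=1}^K\mu_i$.*

*Proof.* Fix $x\in\mathcal O^n$, and choose $k\in I$ with $p_k(x)$ largest. Then

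$$
\sum_{i=1}^K\mu_i\,p_i(x)\ \ge\ v(x)\ \ge\ \alpha_k\,p_k(x)\ \ge\ \sum_{i\in I}\alpha_i\,p_i(x)-\alpha\sum_{\substack{i,j\in I\\ i<j}}\min\{p_i(x),p_j(x)\}. \tag{5}
$$

The first inequality holds because $m_i(w)\le\mu_i$. For the second, take $w$ with $m_k(w)=\mu_k\ge\alpha_k$ and keep only the $k$-th term in (3). For the third, each $i\in I\setminus\{k\}$ satisfies $\alpha_ip_i(x)\le\alpha\min\{p_i(x),p_k(x)\}$.

Now sum (5) over $x$. Each $p_i(x)$ sums to $1$, and $v(x)$ sums to $1-P_e^W(n)$. For a pair $i<j$ in $I$, take $\sigma$ and a minimizing $\lambda$ from the definition (1) of $C(p_i,p_j)$. The minimum of two positive numbers is at most any weighted geometric mean of them, so

$$
\sum_{x\in\mathcal O^n}\min\{p_i(x),p_j(x)\}\le\sum_{x\in\sigma^n}p_i(x)^\lambda p_j(x)^{1-\lambda}=\Big(\sum_{o\in\sigma}p_i(o)^\lambda p_j(o)^{1-\lambda}\Big)^n\le2^{-n\rho_I}. \tag{6}
$$

This proves (4). For the last assertion, take $I=\{1,\dots,K\}$ and $\alpha_i=\mu_i$. ∎

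The results of [6] follow by choosing the weights. To state them, let $E_1,\dots,E_L$ be the classes of states with equal rows $q(\cdot|s)$, and let $q_j^*$ be the largest entry of the row shared by $E_j$. Put

$$
\pi_i=\max_{s\in C_i}p_S(s),\qquad F_i^*=\max_j\,p_S(C_i\cap E_j),
$$

and let $\pi_{\max}=\max_{i\in I}\pi_i$ and $\Pi_{\max}=\max_{i\in I}F_i^*$.

**Corollary 1 (Theorems 1, 2 and 3 of [6]).** *Let $I\subseteq\{1,\dots,K\}$ be nonempty and let $n\ge1$.*

*(a) For the secret,*

$$
P_e(n)\le1-\sum_{i\in I}\pi_i+\frac{|I|^2}{2}\,\pi_{\max}\,2^{-n\rho_I}.
$$

*Hence $P_e$ reaches $1-\sum_{i\in I}\pi_i$ at rate $\rho_I$, and $\rho(P_e)\ge\rho_{\{1,\dots,K\}}$.*

*(b) For every view $W$,*

$$
P_e^W(n)\le\sum_{j=1}^L(1-q_j^*)+1-\sum_{i\in I}F_i^*+\frac{|I|^2}{2}\,\Pi_{\max}\,2^{-n\rho_I}.
$$

*(c) If $W$ is a partition and $I=\{1,\dots,K\}$, then*

$$
1-\sum_{i=1}^KF_i^*\ \le\ P_e^W(n)\ \le\ 1-\sum_{i=1}^KF_i^*+\frac{K^2}{2}\,\Pi_{\max}\,2^{-n\rho_I}.
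$$

*Thus $P_e^W(n)$ converges exponentially fast to the left-hand side.*

*Proof.* In each case we use (4) and $\binom{|I|}2\le|I|^2/2$.

(a) For $W=S$ we have $\mu_i=\pi_i$, and we take $\alpha_i=\pi_i$. The stated upper bound has limit $1-\sum_{i\in I}\pi_i$ and rate $\rho_I$. When $I=\{1,\dots,K\}$, this is also the limit of $P_e$, so $\rho(P_e)\ge\rho_I$. (The Appendix shows that $\rho(P_e)$ is well defined.)

(b) For $i\in I$, choose $j$ with $p_S(C_i\cap E_j)=F_i^*$, and take $\alpha_i=q_j^*F_i^*\le\Pi_{\max}$. If $w$ attains $q_j^*$, then

$$
\alpha_i=\Pr(S\in C_i\cap E_j,\ W=w)\le\mu_i,
$$

so Theorem 1 applies. Since $\sum_iF_i^*\le1$, we have

$$
\sum_{i\in I}(F_i^*-\alpha_i)\le\max_j(1-q_j^*)\le\sum_{j=1}^L(1-q_j^*),
$$

and the bound follows.

(c) For a partition, the sets $E_j$ are the level sets of $W$. Hence $\mu_i=F_i^*$, and we take $\alpha_i=F_i^*$. ∎

**Remark 1.** For probabilistic views, Theorem 1 can be strictly stronger than (b), even in the limit. Take two equiprobable states with different rows, and let $W$ name the wrong state with probability $\frac14$. Then $\mu_1=\mu_2=\frac38$, so $P_e^W(n)\to\frac14$. The bound in (b) is at least $\frac12$ for every $I$ and $n$.

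## 5 Example: a partition with a tie

The outline of (c) in [6] argues that, within each class $C_i$, the optimal attacker makes one particular guess with probability tending to $1$. This can fail when two values of $w$ attain $\mu_i$.

Take $\mathcal O=\{0,1\}$ and four equiprobable states:

| | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|
| probability of observing $1$ | $1/2$ | $1/2$ | $1/4$ | $3/4$ |
| value of $W$ | $0$ | $1$ | $0$ | $1$ |

The classes are $C_1=\{s_1,s_2\}$, $C_2=\{s_3\}$ and $C_3=\{s_4\}$, and

$$
\Pr(W=0,O^n=x)=\frac{p_1(x)+p_2(x)}4,\qquad \Pr(W=1,O^n=x)=\frac{p_1(x)+p_3(x)}4 .
$$

For odd $n$, the unique optimal guess is therefore the majority bit of $x$. Given $S\in C_1$, this bit is uniformly distributed, so neither guess has probability tending to $1$.

The chain (5) concerns only the value of the maximum and is unaffected by the tie. Here $\mu_1=\mu_2=\mu_3=\frac14$, and Theorem 1 gives

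$$
\tfrac14\le P_e^W(n)\le\tfrac14+\tfrac34\,2^{-n\rho_{\{1,2,3\}}}.
$$

## 6 Conclusion

The error bounds of [6] for secrets, partitions and probabilistic views all come from summing the chain (5). The model, the statements in Corollary 1 and the use of a subset $I$ are due to Boreale, Pampaloni and Paolini [6]. The limit for $W=S$ goes back to their earlier paper [5].

The ingredients of our proof are standard. Estimate (6) is the classical bound of Chernoff [7] and of Hellman and Raviv [9]. The role of the closest pair among several hypotheses is studied by Leang and Johnson [11]. Reductions to pairwise errors are given by Audenaert and Mosonyi [2] and by Sason and Verdú [13, Section V]. The last inequality in (5) is a variant of the pairwise-minimum inequality, found for instance in Balsubramani [3, Lemma E.1] and in Kelbert and Kalimulina [10, Lemma 4.6]. The first inequality in (5) expresses the familiar principle that extra information cannot harm a Bayesian attacker. What we add is the observation that these steps apply directly to a view, through the masses $m_i(w)$, and yield all three theorems of [6].

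Convergence is also known in broader settings, so we do not claim the limit value in Theorem 1 as new. A view can be read as a gain function in the sense of Alvim et al. [1]. Moscarini and Smith [12] study the value of many independent signals in finite decision problems by large deviation theory. Boreale and Pampaloni [4] treat concave, continuous uncertainty measures. Taylor, Vippathalla and Coon [14] obtain exponential convergence for a class of leakage metrics that includes gain-function leakage. The last two works use the method of types. Theorem 1 covers only error probabilities, but its proof is elementary and its constants are explicit for every $n$.

## A Appendix

The notation $\rho(P_e)$ presupposes that a limit exists. We verify this with no assumption on the supports of the rows. None of the bounds on error probabilities above depends on it. We use Fekete's lemma [8]: if $a_n\ge0$ and $a_{n+n'}\le a_n+a_{n'}$ for all $n,n'\ge1$, then $a_n/n$ converges.

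**Proposition 1.** *The limit defining $\rho(P_e)$ exists in $[0,+\infty]$.*

*Proof.* By Theorem 1 and (3), the difference between $P_e(n)$ and its limit is

$$
G(n)=\sum_{x\in\mathcal O^n}\Big(\sum_i\pi_ip_i(x)-\max_i\pi_ip_i(x)\Big).
$$

If $K=1$, then $G=0$ and the rate is $+\infty$. Otherwise, put $M_{ij}(n)=\sum_{x\in\mathcal O^n}\min\{p_i(x),p_j(x)\}$. Then

$$
\big(\min_i\pi_i\big)\max_{i<j}M_{ij}(n)\ \le\ G(n)\ \le\ K^2\max_{i<j}M_{ij}(n).
$$

The left inequality holds because deleting one largest term from a sum leaves at least one term of each pair. The right one follows by summing (5) with $I=\{1,\dots,K\}$ and $\alpha_i=\pi_i$. It therefore suffices to show that each $-\frac1n\log M_{ij}(n)$ has a limit.

If $p_i$ and $p_j$ have disjoint supports, this quantity is always $+\infty$. Otherwise $0<M_{ij}(n)\le1$ for all $n$. Since $\min\{ac,bd\}\ge\min\{a,b\}\min\{c,d\}$ for nonnegative numbers, we have $M_{ij}(n+n')\ge M_{ij}(n)M_{ij}(n')$. Fekete's lemma now applies to $a_n=-\log M_{ij}(n)$. ∎
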